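# A Coupling Proof of Second-Order Unbiasedness in Transformed Small Area Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugasawa and Kubokawa stated that their parametric bootstrap estimator of the mean squared error in the dual power transformed Fay–Herriot model has bias $o(m^{-1})$, where $m$ is the number of areas. A self-contained proof is given by coupling the bootstrap sample with an independent copy of the data. It needs no limit distribution and no formula for the bias or covariance of the maximum likelihood estimator, and it yields the sharper order $O(m^{-3/2})$. The original statement needs a correction: if the variance estimate is left unbounded, a bootstrap expectation in the procedure can be infinite. The theorem is proved under the regularity conditions implicit in the original argument, with a cap on that estimate which is active only with probability smaller than every power of $1/m$.

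## 1. Introduction

Model-based small area estimates are reported together with their estimated mean squared errors (MSEs). Fitting a model to $m$ areas adds a term of order $m^{-1}$ to the MSE, so one asks for an MSE estimator with bias $o(m^{-1})$. Such an estimator is called second-order unbiased.

For the model of Fay and Herriot (1979), Prasad and Rao (1990) obtained one analytically, and Das et al. (2004) treated general linear mixed models. Jiang et al. (2002) used the jackknife, while Butar and Lahiri (2003) and Hall and Maiti (2006) used the parametric bootstrap. For positive data, Slud and Maiti (2006) modelled the logarithm of the response. Sugasawa and Kubokawa (2015) allowed an estimated transformation, such as the dual power transformation of Yang (2006),
$$
h_\lambda(y)=(y^\lambda-y^{-\lambda})/(2\lambda)\quad(\lambda>0),\qquad h_0(y)=\log y .
$$

Sugasawa and Kubokawa (2017), hereafter SK, studied prediction on the original scale under this transformation. Their Theorem 2.1 asserts that a bootstrap MSE estimator is second-order unbiased. Their proof, the only one we know, identifies each term of order $m^{-1}$. It takes asymptotic normality from Sugasawa and Kubokawa (2015) and a bias expansion from Lohr and Rao (2009). It then differentiates the predictor explicitly, derives a trace formula by an argument of Kubokawa et al. (2016), and refers to Butar and Lahiri (2003) for the bootstrap step.

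In this paper, we show that these terms cancel without identifying them. The normal variates that generate the bootstrap sample are used a second time, at the true parameter, to generate an independent copy of the data. The two samples have nearly the same score equation, and one mean value formula compares their estimation errors. Given routine bounds on the likelihood, which we also prove, this formula replaces all four imported results.

Writing the bootstrap as a composition of independent random maps, and its bias as a second difference, is the idea behind the random homotopies of Koltchinskii and Zhilova (2021) and Koltchinskii (2022). Holding simulated variates fixed as the parameter moves is also familiar from Gouriéroux et al. (2000). Here the coupling is applied to the score, so the estimator itself need not be smooth.

Section 2 states the procedure, two lemmas and the theorem. Section 3 shows why the variance estimate must be restricted, and Section 4 concludes. Proofs are in the Appendix, with the main argument in A2 and A3.

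## 2. Bootstrap MSE Estimation in the Transformed Fay–Herriot Model

### 2.1. Model and best predictor

The model is
$$
h_\lambda(y_j)=x_j^\top\beta+v_j+\varepsilon_j,\qquad j=1,\dots,m,
$$
with independent $v_j\sim N(0,A)$ and $\varepsilon_j\sim N(0,D_j)$, and known $x_j\in\mathbb R^p$ and $D_j$. The parameter is $\phi=(\beta,A,\lambda)$, with true value $\phi_0=(\beta_0,A_0,\lambda_0)$. The target is $\mu_i=h_\lambda^{-1}(x_i^\top\beta+v_i)$.

We work with $u_j=\log y_j$ and the mutually inverse functions
$$
H_\lambda(u)=h_\lambda(e^u)=\int_0^u\cosh(\lambda s)\,ds,\qquad
\rho_\lambda(t)=\log h_\lambda^{-1}(t)=\int_0^t\frac{ds}{\sqrt{1+\lambda^2s^2}} .
$$
The function $\rho_\lambda$ is odd, increasing, 1-Lipschitz, and concave on $[0,\infty)$. The best predictor $E[\mu_i\mid y_1,\dots,y_m]$ is
$$
\tilde\mu_i(y_i;\phi)=E_z\exp\rho_\lambda\Big(\gamma_iH_\lambda(u_i)+(1-\gamma_i)x_i^\top\beta+\sqrt{\gamma_iD_i}\,z\Big),\tag{2.1}
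$$
where $\gamma_i=A/(A+D_i)$ and $z\sim N(0,1)$. Its MSE is $g_{1i}(\phi)=E_\phi[\mu_i^2]-E_\phi[\tilde\mu_i^2]$.

### 2.2. Maximum likelihood estimation

Write $\langle a_j\rangle=m^{-1}\sum_{j=1}^m a_j$. The estimator $\hat\phi$ maximizes
$$
\Big\langle-\frac12\log(A+D_j)-\frac{\{H_\lambda(u_j)-x_j^\top\beta\}^2}{2(A+D_j)}+\log\cosh(\lambda u_j)\Big\rangle\tag{2.2}
$$
over $\beta\in\mathbb R^p$, $0\le A\le A_m$ and $0\le\lambda\le\lambda_m$. Any measurable choice of maximizer is allowed, and we put $\hat\phi=0$ if none exists.

**Assumption 2.1.**

1. $0<\underline D\le D_j\le\overline D$, with bounds free of $m$.
2. $\max_jx_j^\top(\sum_kx_kx_k^\top)^{-1}x_j=O(m^{-1})$.
3. $A_0>0$, $\lambda_0>0$ and $\langle(x_j^\top\beta_0)^2\rangle=O(1)$.
4. $\liminf\lambda_m>\lambda_0$, $\liminf A_m>A_0$ and $A_m=O(\log m)$.

Conditions 1 and 2 are those displayed in SK. Condition 3 is implicit there. Their proof divides by $\lambda_0$ and by $A_0D_i/(A_0+D_i)$. It also relies on Sugasawa and Kubokawa (2015), whose condition (A.7), that $\langle x_jx_j^\top\rangle$ has a positive definite limit, implies the last part of condition 3.

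Condition 4 contains the correction explained in Section 3. The choice $A_m=\log m$, $\lambda_m=\infty$ serves for every true value. Truncation is used for a similar purpose by Das et al. (2004).

A linear change of covariates does not affect the procedure, so we normalize $\langle x_jx_j^\top\rangle=I_p$. Then $|\beta_0|$ is bounded, and $|x_j|\le\kappa$ for a constant $\kappa$. Throughout, $m$ is large, and $c,C$ denote positive constants free of $m$ and of the area. We write $W=O_*(a_m)$ if $E|W|^r=O(a_m^r)$ for every $r\ge1$. These orders multiply, by Hölder's inequality. An event is *negligible* if its probability is $O(m^{-r})$ for every $r$.

A sample with parameter $\psi=(\beta,A,\lambda)$ is generated from $\xi\sim N(0,I_m)$ by
$$
u_j(\psi,\xi)=\rho_\lambda\big(x_j^\top\beta+\sqrt{A+D_j}\,\xi_j\big).\tag{2.3}
$$
For this sample, let $\ell(\psi,\phi;\xi)$ be the value of (2.2) at $\phi$, and let $T(\psi,\xi)$ be the estimate. Put $\bar\ell(\psi,\phi)=E\ell(\psi,\phi;\xi)$. Let $B_1$ and $B_2$ be the closed balls about $\phi_0$ of radii $\epsilon$ and $2\epsilon$, where $\epsilon>0$ is fixed so that $B_2$ lies in the interior of the search region.

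**Lemma 2.1.** *Under Assumption 2.1, there are a variable $Z(\xi)=O_*(m^{-1/2})$ and a set $\mathcal E\subset\mathbb R^m$, with $\{\xi\notin\mathcal E\}$ negligible, such that the following hold for $\psi\in B_1$ and $\phi\in B_2$.*

(a) *The derivatives in $(\psi,\phi)$ of orders $0$ to $4$ are bounded by $C$ for $\bar\ell$ and $g_{1i}$, by $Z$ for $\ell-\bar\ell$, and by $Ce^{C|u|}$ for $\tilde\mu_i(e^u;\phi)$.*

(b) $\bar\ell(\psi,\psi)-\bar\ell(\psi,\phi)\ge c|\phi-\psi|^2$.

(c) *If $\xi\in\mathcal E$, then $|T(\psi,\xi)-\psi|\le CZ(\xi)\le\epsilon$.*

### 2.3. Mean squared error and its estimator

The empirical best predictor is $\hat\mu_i=\tilde\mu_i(y_i;\hat\phi)$. By orthogonality of conditional expectation,
$$
\mathrm{MSE}_i=E(\hat\mu_i-\mu_i)^2=g_{1i}(\phi_0)+E\{\tilde\mu_i(y_i;\hat\phi)-\tilde\mu_i(y_i;\phi_0)\}^2.\tag{2.4}
$$
Let $\hat\phi^*$ be the estimate from a sample drawn at $\hat\phi$, and let $E^*$ be expectation given the data. The estimator of SK is
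$$
\widehat{\mathrm{MSE}}_i=2g_{1i}(\hat\phi)-E^*g_{1i}(\hat\phi^*)+E^*\{\tilde\mu_i(y_i;\hat\phi^*)-\tilde\mu_i(y_i;\hat\phi)\}^2.\tag{2.5}
$$
We use the bootstrap predictor defined in Step 2 of their algorithm. The conflicting expression printed in Step 3 would make the last term of order one.

Take independent $\xi,\xi'\sim N(0,I_m)$. We realize the data as $u(\phi_0,\xi)$ and the bootstrap sample as $u(\hat\phi,\xi')$. With $d(\psi,\xi)=\{T(\psi,\xi)-\psi\}1_{\mathcal E}(\xi)$, define
$$
\Delta=d(\phi_0,\xi),\qquad \Delta^*=d(\phi_0+\Delta,\xi'),\qquad \Delta'=d(\phi_0,\xi').
$$
By Lemma 2.1(c), all three are $O_*(m^{-1/2})$ and have length at most $\epsilon$. Outside a negligible event, $\hat\phi=\phi_0+\Delta$ and $\hat\phi^*=\phi_0+\Delta+\Delta^*$. The variable $\Delta'$ is an independent copy of $\Delta$, and the next lemma lets it stand in for $\Delta^*$.

**Lemma 2.2.** *Under Assumption 2.1, the following hold.*

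(a) *$\Delta=S_i(\xi)+O_*(m^{-1})$, where $S_i(\xi)$ has mean zero and does not depend on $\xi_i$. In particular, $E\Delta=O(m^{-1})$.*

(b) *The difference $R=\Delta^*-\Delta'$ satisfies $R=O_*(m^{-1})$ and $ER=O(m^{-3/2})$.*

**Theorem 2.1.** *Under Assumption 2.1, uniformly in $i$,*
$$
E\big[\widehat{\mathrm{MSE}}_i\big]=\mathrm{MSE}_i+O(m^{-3/2}).
$$
*In particular, the estimator (2.5) is second-order unbiased.*

## 3. Failure of the Unrestricted Estimator

Without a bound on $\hat A$, the conclusion is false even in the simplest design.

**Proposition 3.1.** *Let $p=1$, $x_j=D_j=1$, $m\ge13$ and $A_m=\infty$. For every $\phi_0$ and every $\lambda_m$, we have $E^*g_{1i}(\hat\phi^*)=\infty$ with positive probability. Hence (2.5) has no finite expectation.*

The cause is that $\hat\lambda=0$ has positive probability, and $g_{1i}(\beta,A,0)$ grows like $e^{2A}$. The repair is slight. The proof of Lemma 2.1(c) applies equally to unrestricted maximizers. Outside a negligible event, therefore, the restricted and unrestricted problems have the same maximizers, for both the data and the bootstrap sample.

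## 4. Concluding Remarks

Second-order unbiasedness follows from comparing the bootstrap error with an independent copy of the estimation error. The comparison uses the fact that the score has mean zero at every generating parameter. Its derivative along the model is therefore small, which makes a bias expansion unnecessary.

The theorem also holds with finitely many bootstrap replicates, since averaging over them leaves the expectation of (2.5) unchanged. We make no claim when $A_0=0$, when $\lambda_0=0$, or when $\langle(x_j^\top\beta_0)^2\rangle$ is unbounded. The argument of SK does not cover these cases either.

## Appendix

We use two textbook inequalities. For independent centred $W_j$ and $r\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$
E|\langle W_j\rangle|^r\le C_rm^{-r/2}\max_jE|W_j|^r.\tag{A.1}
$$
For a smooth $f$ on a compact convex set $U\subset\mathbb R^n$ with nonempty interior, and $r>n$, Sobolev's inequality gives
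$$
\sup_U|f|^r\le C_{U,r}\int_U(|f|^r+|\nabla f|^r).\tag{A.2}
$$
The constant is unchanged by translating $U$.

### A1. Proof of Lemma 2.1

The argument follows the usual route to rates for M-estimators (van der Vaart, 1998, Section 5.8). We prove the claims about $\ell$ and $\bar\ell$ on $B_1\times K$, where $K\supset B_2$ is any fixed compact box in $\mathbb R^p\times[0,\infty)^2$. The box is chosen in (c).

**(a)** For bounded $\lambda$, every partial derivative of $\rho_\lambda(t)$ is bounded by a polynomial in $|t|$. Every partial derivative of $H_\lambda(u)$ or $\log\cosh(\lambda u)$ is bounded by $Ce^{C|u|}$. Since $|u_j(\psi,\xi)|\le C(1+|\xi_j|)$, the chain rule bounds each derivative of the $j$th term of $\ell$ by $Ce^{C|\xi_j|}$.

We may thus differentiate under the expectation, which gives the claim for $\bar\ell$. Apply (A.2) to each derivative of $\ell-\bar\ell$ of order at most four, take expectations, and use (A.1). The maximum $Z$ of their supremum norms is then $O_*(m^{-1/2})$.

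Because $\rho_\lambda$ is increasing and 1-Lipschitz, the integrand in (2.1) is at most
$$
\exp\{|u_i|+|\rho_\lambda(x_i^\top\beta)|+\sqrt A\,|z|\}\tag{A.3}
$$
for every $\phi$. On $B_2$, where $A$ stays away from zero, each of its derivatives in $(u_i,\phi)$ is therefore bounded by $Ce^{C(|u_i|+|z|)}$. This gives the claim for $\tilde\mu_i$. The same bounds give the claim for
$$
g_{1i}(\phi)=E\exp\{2\rho_\lambda(x_i^\top\beta+\sqrt A\,z)\}-E\big[\tilde\mu_i(e^{u_i(\phi,\xi)};\phi)^2\big].\tag{A.4}
$$

**(b)** For $\omega=(\eta,V,\lambda)$, let $p_\omega$ be the density of $u$ when $H_\lambda(u)\sim N(\eta,V)$. As $u\to\infty$, we have $u^{-1}\log\{-\log p_\omega(u)\}\to2\lambda$. So $p_\omega$ determines $\lambda\ge0$, and hence $\omega$.

If $\lambda>0$, the scores for $\eta$, $V$ and $\lambda$ have exact orders $t$, $t^2$ and $t^2\log t$ as $t=H_\lambda(u)\to\infty$. They are therefore linearly independent, and the Fisher information is positive definite.

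The Kullback–Leibler divergence $\mathrm{KL}(p_\omega,p_{\omega'})$ is smooth, by the bounds in (a). Taylor's formula near the diagonal and compactness away from it give
$$
\mathrm{KL}(p_\omega,p_{\omega'})\ge c|\omega-\omega'|^2
$$
on compact sets with $V,V',\lambda>0$ and $\lambda'\ge0$. Average over the areas and use $\langle\{x_j^\top(\beta-\beta')\}^2\rangle=|\beta-\beta'|^2$.

**(c)** We first confine the maximizer to a box. Write $\|w\|=\langle w_j^2\rangle^{1/2}$ and $u=u(\psi,\xi)$. Choose $b>0$ so that $\|\xi\|\le2$ implies $\|u\|\le b$, and put $\tau=2\kappa b>b$. Choose $\tau'$ so that $|\xi_j|>\tau'$ implies $|u_j|>2\tau$. Both choices can be made for all $\psi\in B_1$ at once.

Put $\delta=P(|\xi_1|>\tau')/2$. Let $\mathcal G$ be the set where $\|\xi\|\le2$ and at least $\delta m$ of the $|\xi_j|$ exceed $\tau'$. Its complement is negligible by (A.1).

Let $\xi\in\mathcal G$, and let $\phi=(\beta,A,\lambda)$ give (2.2) at least its value at $0$, which is at least $-C$. Put $w_j=H_\lambda(u_j)$ and $Q=\|w-X\beta\|$, where $X$ has rows $x_j^\top$. Then
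$$
-C\le-\tfrac12\log(1+A)-\frac{cQ^2}{1+A}+b\lambda\le C-\tfrac12\log(1+A+Q^2)+b\lambda,
$$
so
$$
1+A+Q^2\le Ce^{2b\lambda}.\tag{A.5}
$$
At most a fraction $1/(4\kappa^2)$ of the $|u_j|$ exceed $\tau$. By Cauchy–Schwarz, the projection of $w$ on the columns of $X$ has norm
$$
|\langle x_jw_j\rangle|\le\kappa\langle|w_j|\rangle\le\kappa H_\lambda(\tau)+\|w\|/2 .
$$
Hence
$$
Q\ge\tfrac12\|w\|-\kappa H_\lambda(\tau)\ge\tfrac12\sqrt\delta\,H_\lambda(2\tau)-\kappa H_\lambda(\tau).\tag{A.6}
$$
The right side grows like $e^{2\tau\lambda}/\lambda$, so (A.5) bounds $\lambda$. Then (A.5) and (A.6) bound $A$, $Q$, $\|w\|$ and $|\beta|\le\|w\|+Q$. Thus a maximizer $T$ exists and lies in a fixed box $K$.

Since $\ell(\psi,T)\ge\ell(\psi,\psi)$, parts (a) and (b) give
$$
c|T-\psi|^2\le(\ell-\bar\ell)(\psi,T)-(\ell-\bar\ell)(\psi,\psi)\le CZ|T-\psi| .
$$
So $|T-\psi|\le CZ$. Take $\mathcal E=\mathcal G\cap\{CZ\le\epsilon\}$, whose complement is negligible by Markov's inequality. ∎

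### A2. Proof of Lemma 2.2

For $\psi\in B_1$ and $|d|\le\epsilon$, let
$$
F(\psi,d)=(\partial_\phi\ell)(\psi,\psi+d;\xi')
$$
be the score at $\psi+d$ of the sample generated at $\psi$. By Lemma 2.1(b), $EF(\psi,0)=0$ for every $\psi$, and $J=-\partial_dEF(\phi_0,0)$ has a bounded inverse. The $\psi$-derivatives of $EF$ thus vanish at $d=0$, and Lemma 2.1(a) gives
$$
|\partial_\psi^kF(\psi,d)|\le C\{Z(\xi')+|d|\},\qquad k=0,1,2.\tag{A.7}
$$
It also gives $|\partial_dF(\psi,d)+J|\le C\{Z(\xi')+|\psi-\phi_0|+|d|\}$. So whenever $\psi-\phi_0$, $d_1$ and $d_2$ are $O_*(m^{-1/2})$, integration along a segment yields
$$
F(\psi,d_1)-F(\psi,d_2)=\{J+O_*(m^{-1/2})\}(d_2-d_1).\tag{A.8}
$$
Finally, $F(\phi_0,\Delta')$ and $F(\phi_0+\Delta,\Delta^*)$ vanish when $\xi'\in\mathcal E$, being gradients at interior maxima. As the complement is negligible, (A.7) shows that both are $O_*(m^{-2})$.

**(a)** Take $(\psi,d_1,d_2)=(\phi_0,0,\Delta')$ in (A.8). This gives
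$$
\Delta'=J^{-1}F(\phi_0,0)+O_*(m^{-1}).
$$
The leading term is a sum of $m$ centred terms of size $O_*(m^{-1})$, the $j$th depending only on $\xi'_j$. Delete the $i$th and call the rest $S_i(\xi')$. Since $(\xi',\Delta')$ and $(\xi,\Delta)$ have the same law, (a) follows.

**(b)** Take $(\psi,d_1,d_2)=(\phi_0+\Delta,\Delta',\Delta^*)$ in (A.8), and expand in $\psi$ using (A.7):
$$
\begin{aligned}
\{J+O_*(m^{-1/2})\}R&=F(\phi_0+\Delta,\Delta')-F(\phi_0,\Delta')+O_*(m^{-2})\\
&=M\Delta+O_*(m^{-3/2}),
\end{aligned}
$$
where $M=\partial_\psi F(\phi_0,\Delta')=O_*(m^{-1/2})$. We know that $R=O_*(m^{-1/2})$, so this identity gives $R=O_*(m^{-1})$. Substituting that bound back gives
$$
JR=M\Delta+O_*(m^{-3/2}).
$$
Now $M$ depends only on $\xi'$, and $\Delta$ only on $\xi$. By (a), $E[M\Delta]=E[M]\,E[\Delta]=O(m^{-3/2})$. ∎

### A3. Proof of Theorem 2.1

Write $g=g_{1i}$ and $f=\tilde\mu_i(y_i;\cdot)$. By (2.4) and (2.5), the bias is $E\Gamma(\hat\phi,\hat\phi^*)$, where
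$$
\Gamma(\phi_1,\phi_2)=\big[2g(\phi_1)-g(\phi_2)-g(\phi_0)\big]+\big[\{f(\phi_2)-f(\phi_1)\}^2-\{f(\phi_1)-f(\phi_0)\}^2\big].
$$
We first evaluate $E\Gamma$ at the points $\phi_1=\phi_0+\Delta$ and $\phi_2=\phi_0+\Delta+\Delta^*$ of $B_2$. The last step justifies this replacement and the integrability of all terms.

*First bracket.* Since $\Delta'$ has the law of $\Delta$, this bracket has the same mean as
$$
g(\phi_0+\Delta)+g(\phi_0+\Delta')-g(\phi_0+\Delta+\Delta'+R)-g(\phi_0).
$$
By Taylor's formula, the latter equals
$$
-\nabla g(\phi_0)^\top R-\Delta^\top\nabla^2g(\phi_0)\Delta'+O_*(m^{-3/2}).
$$
Its mean is $O(m^{-3/2})$, by Lemma 2.2 and the independence of $\Delta$ and $\Delta'$.

*Second bracket.* The gradient $a=\nabla f(\phi_0)=O_*(1)$ is a function of $\xi_i$. By Lemmas 2.1(a) and 2.2,
$$
f(\phi_1)-f(\phi_0)=a^\top S_i(\xi)+O_*(m^{-1}),\qquad
f(\phi_2)-f(\phi_1)=a^\top S_i(\xi')+O_*(m^{-1}).
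$$
The leading terms are $O_*(m^{-1/2})$. They have the same law, because neither $S_i(\xi)$ nor $S_i(\xi')$ depends on $\xi_i$. So this bracket also has mean $O(m^{-3/2})$.

*The exceptional event.* The pairs $(\hat\phi,\hat\phi^*)$ and $(\phi_1,\phi_2)$ agree outside a negligible event, and $\Gamma(\phi_1,\phi_2)=O_*(1)$. By Cauchy–Schwarz, it suffices to bound the second moments of the terms of $\Gamma(\hat\phi,\hat\phi^*)$ by a power of $m$.

Put $\nu(\phi)=\max_j|\rho_\lambda(x_j^\top\beta)|$. For any sample, $\hat\beta$ is zero or a weighted least squares estimate whose weights have ratios at most $\overline D/\underline D$. Hence $|x_j^\top\hat\beta|\le CH_{\hat\lambda}(\max_k|u_k|)$. Concavity of $\rho_{\hat\lambda}$ and (2.3) now give, respectively,
$$
\nu(\hat\phi)\le C\max_k|u_k|,\qquad |u_j(\phi,\xi)|\le\nu(\phi)+\sqrt{A+D_j}\,|\xi_j| .
$$
Apply these to the data and then to the bootstrap sample. Since $A_m=O(\log m)$, each of $|u_i|$, $\nu(\hat\phi)$ and $\nu(\hat\phi^*)$ is at most $CW$, where
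$$
W=\sqrt{\log m}\,\{1+\max_j(|\xi_j|+|\xi_j'|)\}.
$$
By (A.3) and (A.4), $0\le f(\phi)\le2e^{|u_i|+\nu(\phi)+A/2}$ and $0\le g(\phi)\le2e^{2\nu(\phi)+2A}$. Every term of $\Gamma(\hat\phi,\hat\phi^*)$ is thus bounded by $m^Ce^{CW}$. Bounding the maximum of the exponentials by their sum gives
$$
Ee^{tW}\le4m^{1+t^2}e^{t\sqrt{\log m}}\qquad(t>0),
$$
which is at most a power of $m$ for fixed $t$. ∎

### A4. Proof of Proposition 3.1

Let $u$ lie in the open cone $\mathcal C=\{u:0<u_j<u_1/m\text{ for }j\ge2\}$. The variance of the transformed sample is
$$
s_\lambda^2=m^{-2}\sum_{j<k}\{H_\lambda(u_j)-H_\lambda(u_k)\}^2 .
$$
At $\lambda=0$, the pairs $(1,k)$ contribute at least $u_1^2$ to the sum, and the others at most $u_1^2/2$. In particular, $s_0^2\ge|u|^2/(2m^2)$.

Put $q=\cosh(\lambda u_1/2)$. The map $H_\lambda$ shrinks no difference, and Jensen's inequality gives $H_\lambda(u_1)-H_\lambda(u_k)\ge q(u_1-u_k)$. Hence $s_\lambda^2\ge s_0^2(1+q^2)/2\ge qs_0^2$. Also $\cosh(\lambda u_1)=2q^2-1\le q^4$, and convexity gives $\log\cosh(\lambda u_j)\le(2/m)\log q$ for $j\ge2$.

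If $s_0^2\ge2$, the maximum of (2.2) over $\beta$ and $A$ is therefore
$$
-\log s_\lambda-\tfrac12+\langle\log\cosh(\lambda u_j)\rangle\le-\log s_0-\tfrac12-\Big(\frac12-\frac6m\Big)\log q .
$$
For $m\ge13$, it follows that the unique maximizer is $\hat\phi(u)=(\langle u_j\rangle,\,s_0^2-1,\,0)$. A lognormal calculation gives $g_{1i}(\beta,A,0)=e^{2\beta+2A}(1-e^{-A/(A+1)})$. So
$$
g_{1i}(\hat\phi(u))\ge c\,e^{|u|^2/m^2}\qquad(u\in\mathcal C,\ |u|\ge2m).
$$

With positive probability, the data lie in $\mathcal C$ and have $s_0^2\ge m^2$. The bootstrap sample $u^*$ is then $N(\hat\beta\mathbf 1,s_0^2I_m)$, and $E^*g_{1i}(\hat\phi^*)$ is at least a positive multiple of
$$
\int_{\mathcal C\cap\{|u^*|\ge2m\}}\exp\Big(\frac{|u^*|^2}{m^2}-\frac{|u^*-\hat\beta\mathbf 1|^2}{2m^2}\Big)\,du^*=\infty .\qquad∎
$$

## References

Butar, F. B. and Lahiri, P. (2003). On measures of uncertainty of empirical Bayes small-area estimators. *J. Statist. Plann. Inference* 112, 63–76.

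Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. *Ann. Statist.* 32, 818–840.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* 74, 269–277.

Gouriéroux, C., Renault, E. and Touzi, N. (2000). Calibration by simulation for small sample bias correction. In *Simulation-based Inference in Econometrics*. Cambridge University Press.

Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. *J. R. Statist. Soc. B* 68, 221–238.

Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation. *Ann. Statist.* 30, 1782–1810.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50. arXiv:2011.03789.

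Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.* 49. arXiv:1912.08877.

Kubokawa, T., Sugasawa, S., Ghosh, M. and Chaudhuri, S. (2016). Prediction in heteroscedastic nested error regression models with random dispersions. *Statist. Sinica* 26, 465–492.

Lohr, S. L. and Rao, J. N. K. (2009). Jackknife estimation of mean squared error of small area predictors in nonlinear mixed models. *Biometrika* 96, 457–468.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. *J. Amer. Statist. Assoc.* 85, 163–171.

Slud, E. V. and Maiti, T. (2006). Mean-squared error estimation in transformed Fay–Herriot models. *J. R. Statist. Soc. B* 68, 239–257.

Sugasawa, S. and Kubokawa, T. (2015). Parametric transformed Fay–Herriot model for small area estimation. *J. Multivariate Anal.* 139, 295–311. arXiv:1410.4778.

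Sugasawa, S. and Kubokawa, T. (2017). Transforming response values in small area prediction. *Comput. Statist. Data Anal.* 114, 47–60. arXiv:1509.03951.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yang, Z. (2006). A modified family of power transformations. *Econom. Lett.* 92, 14–19.
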